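# Projection-free Line Search as Constraint Generation: Sharp Worst-case Rates for Parallel Quadratic Programming with Removed Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel quadratic programming (PQP) update for model predictive control (MPC) is multiplicative, so a variable set to zero can be restored only by the accompanying projection-free line search. We ask how many line searches on the full problem are needed when the problem in the remaining variables is solved between them. Consider a solvable convex non-negative quadratic program whose Hessian has unit diagonal, and let $\sigma$ be the smallest $\ell_1$ norm of a solution. If the reduced problems are solved exactly and restored variables are kept, the cost error after $N$ full line searches is at most $\pi^2\sigma^2/(8N^3)$, for every dimension, condition number and starting point. If a restored variable is protected from removal for only $m$ rounds, with $m$ fixed, the worst-case error is asymptotic to $\frac{\sigma^2}{2N}\tan^2\frac{\pi}{2m+2}$. Both constants are asymptotically exact over problems of unrestricted dimension. These are also the rates of the classical method that adds all violated constraints and solves again. When the initial level set is bounded, we allow inexact solutions and bound the number of PQP iterations. For feasible MPC problems, with exact rounds and restored variables kept, an averaged input sequence has constraint violation $O(\sigma/N^3)$.

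**Index Terms**

model predictive control, quadratic programming, constraint generation, worst-case complexity.

## I. Introduction

A linear model predictive controller solves a quadratic program (QP) at every sampling instant. Usually most of the constraints are inactive, and an embedded solver saves time by ignoring them. It must then inspect the ignored constraints from time to time, and a certificate for the solver has to say how often.

Di Cairano, Brand and Bortoff [1] solve the dual of this QP by the multiplicative PQP update of [2], a relative of the update in [3]. They suggest thresholding small variables to zero and deleting their rows and columns [1, Remark 5]. Separately, they propose a line search along the negative part of the gradient as an acceleration. The two devices interact, since the line search is the only operation that can undo a deletion. It restores the multipliers of all violated constraints at once. We ask how many such line searches are needed, and what is lost by deleting a restored variable again.

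When the reduced problem is solved between line searches, the resulting scheme is a form of constraint generation. Clarkson [4] observed that each set of violated constraints contains a member of an optimal basis. Hence, if nothing is deleted, the number of rounds is at most the size of that basis. Cheng and Wong [5] give a bound of this kind for non-negative QPs, and a dimension-dependent linear rate under an assumption on the iterates. The standard dimension-free bounds for cutting-plane and fully corrective methods have order $1/N$ [6], [7]. Working sets with guaranteed progress can also be selected by a different, geometric rule [8]. In MPC, the dual fast gradient method [9] has error of order $1/N^2$ after $N$ passes over the constraints. Exact minimization over growing gradient subspaces gives this order too [10].

Faster orders were recently obtained in other models by specially designed algorithms. Order $1/N^3$ is attainable over the $\ell_1$ ball under Euclidean smoothness, for quadratics [11] and, up to logarithms, for general convex functions [12], [13]. Matrix games can be solved with $\tilde O(\epsilon^{-2/3})$ matrix-vector products [14]. Those works count oracle calls. Each of our rounds includes the solution of a reduced problem, so the counts are not directly comparable.

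In this paper we show that plain constraint generation, with no momentum and no parameters, has a cubic dimension-free rate if it keeps what it adds. We determine the exact asymptotic constant, both in this case and for every fixed deletion delay $m$. To our knowledge, neither this rate for constraint generation nor the constants were known. The exponent comes from a quantitative form of Clarkson's observation. If round $k$ restores a part of the optimal solution of mass $s_k$, the reciprocal of the error grows by order $s_k^{-2}$, and the masses sum to at most $\sigma$. The constants come from a one-sided trigonometric approximation of $|\sin(\omega/2)|$.

Section II states the algorithm and proves the upper bounds. Section III applies them to MPC, Section IV constructs matching instances, and Section V concludes.

*Notation:* A prime denotes transposition, $[v]_i$ is a component, and $\mathbf 1$ is the vector of ones. The entrywise positive and negative parts of $\Phi$ are $\Phi^+,\Phi^-\ge0$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_H^2=v'Hv$. The vector $v_V$ equals $v$ on the index set $V$ and is zero elsewhere.

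## II. Parallel Quadratic Programming with Removed Variables

Consider

$$\min_{z\ge0}\ J(z)=\tfrac12z'Hz+F'z,\tag{1}$$

where $H$ is symmetric positive semidefinite and the minimum $J^*$ is attained. We assume $[H]_{ii}=1$, which any positive diagonal can be scaled to satisfy. Then $\|Hv\|_\infty\le\|v\|_H\le\|v\|_1$ for all $v$. We fix a solution $z^*$ of smallest $\ell_1$ norm and set $\sigma=\|z^*\|_1$.

With $\phi=\mathrm{diag}(H^-\mathbf 1)$, the PQP update leaves zero entries at zero and changes the others by

$$[z]_i\leftarrow\frac{[(H^-+\phi)z+F^-]_i}{[(H^++\phi)z+F^+]_i}\,[z]_i.\tag{2}$$

The line search of [1] is

$$z\leftarrow z+\frac{\|p\|^2}{p'Hp}\,p,\qquad p=(\nabla J(z))^-,\tag{3}$$

and does nothing if $p=0$. If $p\neq0$ then $p'Hp>0$, because $J$ is bounded below on the orthant.

The problem *reduced to* $W$ is obtained by deleting the variables outside $W$. A line search is *full* if it is applied to (1) itself. Algorithm 1 protects each restored variable for $m\in\{1,2,\dots,\infty\}$ rounds.

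**Algorithm 1** PQP with removal and restoration

1. Choose $\zeta_0\ge0$. Set $W_0=V_{-1}=\mathrm{supp}\,\zeta_0$, and $V_j=\emptyset$ for $j<-1$.
2. **For** $k=0,1,\dots$ execute Lines 3–6.
3. Starting from $\zeta_k$, alternate (2) and (3) on the problem reduced to $W_k$ until
$$z'\nabla J(z)\le\varepsilon_J,\qquad[\nabla J(z)]_i\ge-\varepsilon_c\quad\forall i\in W_k.\tag{4}$$
4. Set any entries to zero, provided that (4) still holds and $J$ does not increase. Call the result $z_k$.
5. Set $g_k=\nabla J(z_k)$ and $V_k=\{i\notin W_k:[g_k]_i<0\}$. Obtain $\zeta_{k+1}$ from $z_k$ by a full line search.
6. Set $W_{k+1}=\mathrm{supp}\,\zeta_{k+1}\cup V_k\cup\dots\cup V_{k-m+1}$.

Condition (4) is the absolute termination test of [1] for the reduced problem. Only Line 5 reads the deleted rows, and $z_N$ is obtained after $N$ full line searches. For $m=\infty$ we have $W_{k+1}=W_k\cup V_k$.

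A run is *exact* if Lines 3–4 are replaced by taking a minimizer $z_k$ of the reduced problem. A minimizer exists because the reduced QP is bounded below. For exact runs we set $\varepsilon_J=\varepsilon_c=\eta=0$. For other runs we use the following assumption.

*Assumption 1:* There is $R>0$ such that $J(\zeta_0)\le R^2$, and $\|z\|_1\le R$ for all $z\ge0$ with $J(z)\le J(\zeta_0)$. The tolerances are $\varepsilon_J=\eta/2$ and $\varepsilon_c=\eta/(2R)$, with $\eta>0$.

No step increases $J$, so $R$ bounds the $\ell_1$ norms of the iterates, of the reduced minimizers, and of $z^*$.

*Remark 1:* Keeping all variables positive is no substitute for line searches. Take three variables with $[H]_{12}=0$ and $[H]_{13}=[H]_{23}=1/4$, and take $\phi=I$, as [1] permits. Let $F$ alternate between $(-1,1,-1)'$ and $(1,-1,-1)'$ at successive samples. Run (2) alone from the previous output, at least until $\nabla J\ge-\frac14\mathbf 1$.

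The box $(0,1]^2\times[\frac12,1]$ is invariant. In it, the variable $x$ with linear coefficient $+1$ is mapped to at most $\min(x^2,\frac12)$. The other of the first two variables grows by a factor of at most 16 per iteration, and it must reach $\frac12$. Thus a solve with $h\ge1$ iterations is followed by one with at least $(2^{h-1}-1)/4$. If $[z]_1=2^{-25}$ initially, the successive counts are at least $6,8,32,2^{29},\dots$

### A. Iterations between two full line searches

*Lemma 1:* Under Assumption 1, Line 3 ends after at most $16(|W_k|+2)R^2/\eta+1$ pairs of steps.

*Proof:* All quantities refer to the reduced problem, which has $n=|W_k|\ge1$ variables and a minimizer $\hat z$. Consider a pair starting at $z$, with gradient $g$. Let $\xi$ be the result of (2), let $d_1,d_2$ be the cost decreases in the two steps, and let $d=d_1+d_2$.

Set $D=(H^++\phi)z+F^+$ and $\mathcal K=\mathrm{diag}([D]_i/[z]_i)$ on the support of $z$. There $\xi-z=-\mathcal K^{-1}g$, and $\mathcal K-H$ is positive semidefinite [1, Lemma 2]. Hence

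$$2d_1\ge\|\xi-z\|_{\mathcal K}^2=\sum_{[z]_i>0}\frac{[z]_i[g]_i^2}{[D]_i}\ge\|\xi-z\|_H^2.$$

From $H\hat z+F\ge0$ we get $\|F^-\|_\infty\le R$. Also $z'F\le J(z)\le R^2$, so

$$z'D=z'H^+z+z'\phi z+z'F+z'F^-\le(n+2)R^2.$$

Since $\|H\|\le n$, the line search gives $2d_2\ge\|(\nabla J(\xi))^-\|^2/n$. With $\beta=\sqrt{2(n+2)d}$, the Cauchy–Schwarz inequality yields

$$z'g\le R\beta,\qquad\|g^-\|_\infty\le\sqrt{2nd_2}+\sqrt{2d_1}\le\beta.$$

The error $e=J(z)-J(\hat z)$ satisfies $e\le g'(z-\hat z)\le2R\beta$. If (4) fails at $z$, then also $\eta<2R\beta$. In that case $d\ge\max(e,\eta)^2/C$, where $C=8(n+2)R^2$.

Each such pair increases $1/e$ by at least $1/C$, so $e\le\eta$ after $\lceil C/\eta\rceil$ pairs. Each also decreases $e$ by at least $\eta^2/C$, so at most $C/\eta$ more can follow. ■

Additional PQP steps between the pairs only decrease $J$. Thus, with all variables retained and under Assumption 1, the lemma also gives an iteration bound for Algorithm 2 of [1] with periodic line searches. Such a bound was left there as future work.

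### B. Number of full line searches

For integers $M\ge2$ define

$$\gamma_M=\frac2M\cot\frac{\pi}{2M},\qquad\gamma_\infty=\lim_{M\to\infty}\gamma_M=\frac4\pi.$$

We use the elementary identity

$$\sum_{l=1}^{M-1}\sin\frac{q\pi l}{M}=\cot\frac{q\pi}{2M}\qquad(q\text{ odd}).\tag{5}$$

The proof of the main bound has three steps:

1) the errors $z^*-z_k$, suitably rescaled, form a path whose squared increments sum to at most $2/(J(z_N)-J^*)$;
2) the variables restored in round $k$ separate the $k$th point of the path from its $m$ neighbors on each side;
3) a filter converts this separation into a lower bound on the squared increments.

Two lemmas are needed. The first builds the filter by one-sided interpolation, a classical technique [15].

*Lemma 2:* For every integer $M\ge2$ there are real numbers $\tau_j$, $|j|<M$, with $\tau_0=\gamma_M$, $\tau_j\le0$ for $j\ne0$, and $\sum_j\tau_j=0$, such that

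$$\sum_{k\in\mathbb Z}\Big\|\sum_j\tau_ju_{k-j}\Big\|^2\le\sum_{k\in\mathbb Z}\|u_{k+1}-u_k\|^2\tag{6}$$

for every vector sequence with finitely many nonzero increments.

*Proof:* The function $\psi(x)=(1-x)\cot\pi x$ decreases on $(0,1)$, because $\psi(1-x)=-x\cot\pi x$ increases. Set $\tau_0=\gamma_M$ and

$$\tau_{\pm j}=\frac1M\Big[\psi\Big(\frac{2j+1}{2M}\Big)-\psi\Big(\frac{2j-1}{2M}\Big)\Big]<0,\qquad1\le j<M.$$

Let $T(\omega)=\sum_j\tau_je^{\mathrm ij\omega}$ and $\kappa_j^\pm=\cot\frac{(2j\pm1)\pi}{2M}$. For $1\le j<M$, substitution gives

$$\tau_j+\tau_{j-M}=\frac{\kappa_j^+-\kappa_j^-}{M},\qquad j\tau_j+(j-M)\tau_{j-M}=-\frac{\kappa_j^++\kappa_j^-}{2M}.$$

Let $\omega_l=2\pi l/M$. By (5) and the symmetry $l\mapsto M-l$,

$$\frac1M\sum_{l=1}^{M-1}2\sin\frac{\omega_l}2\,e^{-\mathrm ij\omega_l}=\frac{\kappa_j^+-\kappa_j^-}{M},\qquad\frac1M\sum_{l=1}^{M-1}\cos\frac{\omega_l}2\,e^{-\mathrm ij\omega_l}=-\mathrm i\,\frac{\kappa_j^++\kappa_j^-}{2M}.$$

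For $j=0$ these two sums equal $\gamma_M$ and $0$. By inversion of the discrete Fourier transform, $T(\omega)$ and $2\sin(\omega/2)$ agree at $\omega_0,\dots,\omega_{M-1}$, and their derivatives agree at $\omega_1,\dots,\omega_{M-1}$. In particular $\sum_j\tau_j=T(0)=0$. The signs of the $\tau_j$ then give $T\ge0$.

Write $T(\omega)=P(y)$ with $y=\sin^2(\omega/2)$ and $\deg P<M$. Then $P$ is the Hermite interpolant of $f(y)=2\sqrt y$ at $M$ nodes counted with multiplicity. These are a simple node at $0$, double nodes at $y_l=\sin^2(\pi l/M)$ for $0<l<M/2$, and a simple node at $1$ if $M$ is even. The remainder is

$$f(y)-P(y)=\frac{f^{(M)}(\bar y)}{M!}\,y\,(y-1)^{\iota}\prod_{0<l<M/2}(y-y_l)^2,\qquad\bar y\in(0,1),$$

where $\iota=1$ for even $M$ and $\iota=0$ otherwise. The proof of this formula by Rolle's theorem needs only continuity at the simple node $0$. Since $f^{(M)}$ has sign $(-1)^{M-1}$, the remainder is nonnegative on $[0,1]$.

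Thus $0\le T(\omega)\le|1-e^{\mathrm i\omega}|$. Therefore $T=(1-e^{\mathrm i\omega})Q$ for a trigonometric polynomial with $|Q|\le1$. Parseval's identity, applied to the increments, gives (6). ■

*Lemma 3:* Let $a\ge\tilde a>0$ and $\|w-\tilde w\|^2\le2(a-\tilde a)$. Set $y=a+\frac12\|w\|^2$ and $\tilde y=\tilde a+\frac12\|\tilde w\|^2$. Then

$$\Big\|\frac wy-\frac{\tilde w}{\tilde y}\Big\|^2\le\frac2{\tilde a}-\frac2a.$$

*Proof:* Let $\theta=a/y$ and $\tilde\theta=\tilde a/\tilde y$, both in $(0,1]$. Then $\|w\|^2/y=2(1-\theta)$, and likewise for $\tilde w$. The left side equals

$$\frac{\|w-\tilde w\|^2+2(y-\tilde y)(\theta-\tilde\theta)}{y\tilde y}\le\frac{2}{a\tilde a}\Big[(a-\tilde a)(2\theta\tilde\theta-\tilde\theta^2)-\tilde a(\theta-\tilde\theta)^2\Big].$$

Finally, $2\theta\tilde\theta-\tilde\theta^2\le\theta^2\le1$. ■

*Theorem 1:* Consider an exact run, or a run under Assumption 1, and let $M=m+1$. For every $N\ge1$,

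$$J(z_N)-J^*\le\frac{2S_N^2}{\gamma_M^2N^3}+(N+3)\eta,\qquad S_N=\sum_{k=0}^{N-1}\|z^*_{V_k}\|_1.\tag{7}$$

Moreover, $S_N\le\sigma$ if $m=\infty$, and $S_N\le\lceil N/M\rceil\sigma$ otherwise. In particular, exact runs satisfy

$$J(z_N)-J^*\le\frac{\pi^2\sigma^2}{8N^3}\qquad\text{if }m=\infty,\tag{8}$$

$$J(z_N)-J^*\le\frac{\sigma^2}{2N}\tan^2\frac{\pi}{2M}\qquad\text{if }m<\infty\text{ and }M\text{ divides }N.\tag{9}$$

*Proof:* An index $i\in V_k$ lies in $W_{k+1},\dots,W_{k+m}$, and hence in none of $V_{k+1},\dots,V_{k+m}$. This proves the bounds on $S_N$. It also shows that $V_k\cap V_j=\emptyset$ for $0<|j-k|\le m$. Note that $[g_j]_i\ge-\varepsilon_c$ whenever $i\notin V_j$.

Define

$$\Delta_k=J(z_k)-J^*,\quad a_k=\Delta_k-(k+1)\eta,\quad w_k=H^{1/2}(z^*-z_k),\quad\nu_k=H^{1/2}z^*_{V_k}.$$

Since $z_k$ is supported in $W_{k+1}$, (4) gives $g_{k+1}'(z_k-z_{k+1})\ge-\eta$. Expanding $J$ around $z_{k+1}$, we get

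$$\|w_k-w_{k+1}\|^2\le2(a_k-a_{k+1}).\tag{10}$$

The gradient $\nabla J(z^*)$ vanishes on the support of $z^*$, so $\nu_k'w_j=-g_j'z^*_{V_k}$. Expanding $J$ around $z_k$ gives $\Delta_k+\frac12\|w_k\|^2=g_k'z_k-g_k'z^*$. Therefore

$$\nu_k'w_k\ge a_k+\tfrac12\|w_k\|^2,\qquad\nu_k'w_j\le\eta\quad\text{for }0<|j-k|\le m.\tag{11}$$

If $a_N\le\eta$, then (7) holds. Otherwise $a_0\ge\dots\ge a_N>\eta$ by (10). Set

$$u_k=\frac{w_k}{a_k+\frac12\|w_k\|^2},\qquad0\le k\le N,$$

and extend this sequence by $u_k=0$ for $k<0$ and $u_k=u_N$ for $k>N$. We have $\|u_0\|^2\le1/(2a_0)$. Lemma 3 and (10) then give

$$\sum_{k\in\mathbb Z}\|u_{k+1}-u_k\|^2\le\frac{2}{a_N}.\tag{12}$$

Let $m$ be finite and $0\le k<N$. By (11), $\nu_k'u_k\ge1$, and $\nu_k'u_j\le\eta/a_N$ for $0<|j-k|\le m$. This remains true for $j<0$. It is also true for $j>N$, since then $0<N-k\le m$. With the weights of Lemma 2,

$$\nu_k'\sum_j\tau_ju_{k-j}\ge\gamma_M\Big(1-\frac\eta{a_N}\Big)>0.$$

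Combine this with (6), (12), the bound $\|\nu_k\|\le\|z^*_{V_k}\|_1$, and the convexity of $s\mapsto s^{-2}$:

$$\frac2{a_N}\ge\gamma_M^2\Big(1-\frac\eta{a_N}\Big)^2\sum_{k=0}^{N-1}\frac1{\|\nu_k\|^2}\ge\gamma_M^2\Big(1-\frac\eta{a_N}\Big)^2\frac{N^3}{S_N^2}.$$

Since $a_N(1-\eta/a_N)^2\ge a_N-2\eta$, (7) follows. For $m=\infty$ the argument applies with every finite $M$, and we let $M\to\infty$. ■

*Remark 2:* The proof does not depend on how the reduced problems are solved, and it allows larger working sets than Line 6 prescribes. For example, take $m=1$ but keep forever any variable that is restored a second time. Then $S_N\le2\sigma$ and $\gamma_2=1$, so exact runs have error at most $8\sigma^2/N^3$. Thus the cubic rate survives one further deletion of each restored variable.

## III. Constrained linear MPC

For a given state, the MPC problem of [1] is

$$\min_U\ J_p(U)=\tfrac12U'Q_pU+F_p'U\quad\text{s.t.}\quad G_pU\le K_p,\tag{13}$$

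with $Q_p$ positive definite. Assume that (13) is feasible. Discard the zero rows of $G_p$, and scale the other constraints so that $H=G_pQ_p^{-1}G_p'$ has unit diagonal. This scaling does not depend on the state.

The dual is (1) with $F=K_p+G_pQ_p^{-1}F_p$, and its minimum is attained. For $U(z)=-Q_p^{-1}(F_p+G_p'z)$,

$$\nabla J(z)=K_p-G_pU(z),\qquad J_p(U(z))-J_p^*=z'\nabla J(z)-(J(z)-J^*).\tag{14}$$

Thus an exact round solves (13) with only the constraints in $W_k$, and $V_k$ is the set of all violated constraints.

If some $\hat U$ satisfies $G_p\hat U\le K_p-\delta\mathbf 1$ with $\delta>0$, evaluating the Lagrangian at $\hat U$ gives the standard bound

$$\delta\|z\|_1\le J_p(\hat U)-J_p^*+J(z)-J^*\qquad\forall z\ge0.$$

It supplies $R$ in Assumption 1, and shows that $\sigma\le(J_p(\hat U)-J_p^*)/\delta$ for any number of constraints.

A controller also needs a small constraint violation. A suitable average achieves this at the cubic rate.

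*Theorem 2:* Let $m=\infty$ and $N=2K$ with $K\ge1$. Consider an exact run, or a run under Assumption 1. Let $v_k=\|(g_k)_{V_k}\|_\infty$ and

$$\bar U=\frac{\sum_{k=K}^{N-1}v_k^{-1}U(z_k)}{\sum_{k=K}^{N-1}v_k^{-1}}.$$

If one of these $v_k$ is zero, set $\bar U=U(z_k)$ instead. Then $J_p(\bar U)\le J_p^*+\varepsilon_J$ and

$$\|(G_p\bar U-K_p)^+\|_\infty\le\frac{4\pi\sigma}{N^3}+2\varepsilon_c+\frac{7\sqrt\eta}{N}.$$

*Proof:* The cost bound follows from (4), (14) and convexity. If some $v_k=0$, the violation is at most $\varepsilon_c$. Otherwise, each constraint belongs to at most one $V_k$, so the violation is at most

$$\varepsilon_c+\Big(\sum_kv_k^{-1}\Big)^{-1}\le\varepsilon_c+\frac1{K^2}\sum_kv_k.$$

Since $V_k\subset W_{k+1}$, we have $v_k\le\varepsilon_c+\|w_k-w_{k+1}\|$. By (10) and Theorem 1,

$$\sum_{k=K}^{N-1}\|w_k-w_{k+1}\|^2\le2(\Delta_K+K\eta)\le\frac{\pi^2\sigma^2}{4K^3}+10K\eta.$$

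The Cauchy–Schwarz inequality gives $\sum_kv_k\le K\varepsilon_c+\pi\sigma/(2K)+K\sqrt{10\eta}$, and the claim follows. ■

Hence, with sufficiently accurate reduced solutions, violation $\epsilon$ is reached after $O(1+(\sigma/\epsilon)^{1/3})$ passes over the full list of constraints. The certificate in [9] has order $\epsilon^{-1/2}$. This comparison concerns passes only, since Algorithm 1 also performs the reduced iterations of Lemma 1.

## IV. Worst-case studies

### A. Realization of a prescribed run

We first show that a path with two geometric properties is, up to a small perturbation, a run of Algorithm 1. Congruences are modulo $M$.

*Lemma 4:* Let $2\le M\le N+1$. Suppose that points $X_0=0,X_1,\dots,X_N,X_{N+1}=X_*$ and vectors $\nu_0,\dots,\nu_{M-1}$ satisfy

(a) $X_k'(X_j-X_k)>0$ for $1\le k<j\le N+1$;

(b) $\sum_r\nu_r=X_*$, and $\nu_r'(X_k-X_*)\ge0$ whenever $0\le k\le N$ and $k\not\equiv r$.

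Then for every $\delta>0$ there is an instance of (1) whose exact run from $\zeta_0=0$, with $m=M-1$, satisfies

$$J(z_N)-J^*\ge\tfrac12(\|X_*\|^2-\|X_N\|^2)-\delta,\qquad\sigma\le\sum_r\|\nu_r\|+\delta.$$

If $M=N+1$, the same holds with $m=\infty$.

*Proof:* By (a), the norms $\|X_k\|$ strictly increase. Add to $X_1,\dots,X_N$ small nonzero, mutually orthogonal components in $N$ new coordinates. This preserves (a) and (b), and makes the $N+2$ points affinely independent. An affine function can now take any prescribed values at them.

For $1\le k\le N+1$ let $\ell_k(U)=X_k'(U-X_k)$. The value $\ell_k(X_j)$ has the sign of $j-k$. We define three families of affine functions.

*First family.* For $0\le r<M$, choose affine functions $\chi_r$ that sum to zero and vanish at $X_*$. For $k\le N$, require $\chi_r(X_k)=1$ if $k\not\equiv r$, and $\chi_r(X_k)=1-M$ otherwise. For small $\theta>0$ put

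$$f_r(U)=\nu_r'(U-X_*)+\theta\chi_r(U).$$

By (b), $f_r(X_k)>0$ for $k\not\equiv r$, $k\le N$. Since $\sum_rf_r=\ell_{N+1}$, we get $f_r(X_k)<0$ for $k\equiv r$, $k\le N$.

*Second family.* For $0\le j<N$, let $b_j(X_l)$ equal $1$ for $l<j$, $-1$ for $l=j$, and $0$ for $l>j$.

*Third family.* For $1\le k\le N$, let $c_k=\ell_k-\sum_{j<k}\beta_{jk}b_j$. Choose the coefficients so that $c_k(X_l)=1$ for $l<k-1$ and $c_k(X_{k-1})=\frac12\ell_k(X_{k-1})$. Back substitution gives

$$\beta_{lk}=c_k(X_l)-\ell_k(X_l)+\sum_{l<j<k}\beta_{jk}>0.$$

For $l\ge k$ we have $c_k(X_l)=\ell_k(X_l)$.

Now minimize $\frac12\|U\|^2$ subject to $f_r,b_j,c_k\ge0$, and take the scaled dual as in Section III. The point $X_*$ is feasible, the $f_r$ vanish there, and $X_*=\sum_r\nabla f_r$. So $X_*$ is optimal and $\sigma\le\sum_r\|\nabla f_r\|$.

We claim that $U(z_k)=X_k$ for $k\le N$, and that for $k\ge1$ the support of $z_k$ is $\{b_0,\dots,b_{k-1},c_k\}$. For $k=0$ we have $z_0=0$. Assume the claim for the rounds before $k$. By the signs above, $V_j=\{b_j,c_{j+1},f_{j\bmod M}\}$ for $0\le j<k$. Since $m=M-1$, the set $W_k$ consists of $b_0,\dots,b_{k-1},c_k$, some $c_j$ with $j<k$, and some $f_r$ with $r\not\equiv k$.

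The point $X_k$ satisfies all these constraints, and only $b_0,\dots,b_{k-1},c_k$ are active. It is the reduced optimum, because

$$X_k=\nabla c_k+\sum_{j<k}\beta_{jk}\nabla b_j.$$

The active gradients are linearly independent. Indeed, a combination of the active functions with zero gradient vanishes at $X_k$, and hence everywhere. Evaluating it at $X_*,X_{k-1},\dots,X_0$ in turn shows that its coefficients are zero. Thus the multipliers are unique and have the claimed support.

Finally, (14) gives $J(z_N)-J^*=\frac12(\|X_*\|^2-\|X_N\|^2)$, and the perturbations can be arbitrarily small. If $M=N+1$, the rules $m=N$ and $m=\infty$ produce the same $W_0,\dots,W_N$. ■

### B. Exact asymptotic constants

Let $E_m(N)$ be the supremum of $(J(z_N)-J^*)/\sigma^2$ over all instances of (1) with $\sigma>0$, of any dimension, and over all exact runs.

*Theorem 3:* We have

$$\lim_{N\to\infty}N^3E_\infty(N)=\frac{\pi^2}{8},\qquad\lim_{N\to\infty}NE_m(N)=\frac12\tan^2\frac{\pi}{2(m+1)}\quad(1\le m<\infty).$$

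The limits are the same if only runs with $\zeta_0=0$ are allowed.

*Proof:* Theorem 1 gives the upper bounds. For the lower bounds, take $M=m+1$ and $N\ge m$ if $m$ is finite, and take $M=N+1$ otherwise. Write $\gamma=\gamma_M$ and fix $\epsilon\in(0,1)$.

Let $\Gamma$ be the real symmetric circulant $M\times M$ matrix with eigenvalue $M\epsilon^2$ on $\mathbf 1$ and eigenvalue $2\sin(\pi j/M)$ on the $j$th Fourier vector, $1\le j<M$. By (5), its diagonal entries are $\gamma+\epsilon^2$. With $e_0,\dots,e_{M-1}$ the coordinate vectors, set $q_k=\Gamma^{-1/2}e_{k\bmod M}$. Since $\sin(\pi j/M)\ge2\min(j,M-j)/M$,

$$\rho:=\|q_k\|^2=\frac1{M^2\epsilon^2}+\frac1M\sum_{j=1}^{M-1}\frac1{2\sin(\pi j/M)}\le\epsilon^{-2}+1+\ln M.$$

The identity $\sin^2(lx)/\sin x=\sum_{i=1}^l\sin((2i-1)x)$ and (5) give, for $l\ge1$,

$$\|q_{k+l}-q_k\|^2=\frac2M\sum_{j=1}^{M-1}\frac{\sin^2(\pi jl/M)}{\sin(\pi j/M)}=\frac2M\sum_{i=1}^l\cot\frac{(2i-1)\pi}{2M}\le l\gamma.\tag{15}$$

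In $\mathbb R^M\times\mathbb R$ define

$$\nu_0=(\Gamma^{1/2}e_0,\,(2M-1)\epsilon),\qquad\nu_r=(\Gamma^{1/2}e_r,\,-\epsilon)\quad(r\ne0).$$

Their sum is $X_*=(\Gamma^{1/2}\mathbf 1,M\epsilon)$. Set $X_0=0$ and

$$X_k=X_*-\frac{(q_k,0)}{t_k},\qquad t_k=\frac\rho\epsilon+\frac{k\gamma}{2(1-\epsilon)},\qquad1\le k\le N.$$

Condition (b) holds because $\nu_r'X_*=0$ for $r\neq0$, and $\nu_r'(q_k,0)=0$ for $k\not\equiv r$.

For (a), note that $X_*'(q_k,0)=1$ and $\rho/t_k<\epsilon$. For $1\le k<j\le N$, (15) gives

$$t_kt_j\,X_k'(X_j-X_k)=(t_j-t_k)\Big(1-\frac\rho{t_k}\Big)-\frac12\|q_j-q_k\|^2>0.$$

Also $X_k'(X_*-X_k)=(1-\rho/t_k)/t_k>0$. Thus Lemma 4 applies, with

$$\tfrac12(\|X_*\|^2-\|X_N\|^2)=\frac1{t_N}-\frac{\rho}{2t_N^2}\ge\frac{1-\epsilon}{t_N},\qquad\sum_r\|\nu_r\|\le M(\sqrt\gamma+4\epsilon).$$

Since $\rho=O(\ln N)$ for fixed $\epsilon$, we obtain, as $N\to\infty$,

$$E_m(N)\ge(1-o(1))\,\frac{2(1-\epsilon)^2}{NM^2\gamma(\sqrt\gamma+4\epsilon)^2}.$$

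Letting $\epsilon\to0$ after $N\to\infty$ gives the leading term $2/(NM^2\gamma_M^2)=\frac1{2N}\tan^2\frac\pi{2M}$. For $M=N+1$ this is asymptotic to $\pi^2/(8N^3)$. ■

### C. Other activation policies

One may execute full line searches earlier than Algorithm 1 does. Nesterov's tridiagonal example [16] shows that this cannot improve the cubic order.

Take $2N+1$ variables. Let $H$ be tridiagonal with unit diagonal and off-diagonal entries $-\frac12$, let $F=(-\frac12,0,\dots,0)'$, and start from zero. If $z$ is supported on the first $k$ variables, its gradient is supported on the first $k+1$. So after $N$ full line searches, under any policy, only the first $N$ variables can be nonzero.

The minimizer over the first $k$ variables is $[z]_i=1-i/(k+1)$, with cost $-k/(4k+4)$. Hence $\sigma<N+1$, and the error is at least

$$\frac1{8(N+1)}\ge\frac{\sigma^2}{8(N+1)^3}.$$

## V. Conclusions

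Once variables are removed, the projection-free line search turns PQP into a constraint generation method. With exact reduced solutions, its dimension-free worst-case error is asymptotic to $\pi^2\sigma^2/(8N^3)$ if restored variables are kept. It is asymptotic to $\frac{\sigma^2}{2N}\tan^2\frac{\pi}{2m+2}$ if they are protected for a fixed number $m$ of rounds. On a bounded level set, the upper bounds hold up to an explicit tolerance term after a bounded number of PQP iterations.

The results do not bound the size of the working sets. The worst-case instances grow with $N$ and are not derived from a particular plant. It remains open which constant between $1/8$ and $\pi^2/8$ the best activation policy attains.
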